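\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Eff}{\mathcal{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{The Cost of Limiting the Overlap of P-value Buckets\\ in Multiple Monte Carlo Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Overlapping p-value buckets allow a Monte Carlo test to stop in finite time with a uniformly bounded resampling risk. In exchange, two runs on the same data may return different buckets, and for $m$ tests the number of possible joint reports can be exponential in $m$. We determine the cost of reducing this number. We require that, for every vector of p-values, the probability of returning anything other than one of $k$ correct reports is at most $\epsilon$. The tests have independent Monte Carlo streams, and the effort is the expected total number of samples, averaged over independent uniform p-values. For any fixed finite set of overlapping buckets of length less than one, $m\ge2$ and $\epsilon\le1/4$, we prove that the least effort is infinite for $k\le2$ and has exact order
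$$m\log(m/\epsilon)+m^2\log(k/\epsilon)/\log^2k$$
for every $k\ge3$. Once $k$ exceeds a constant multiple of $m^2$, this order is attained with a bounded number of samples. We also find the asymptotic constant. If $m\to\infty$, $\epsilon\to0$, $k$ grows faster than every power of $m$, $\log(1/\epsilon)=O(\log k)$ and $\log k\,\log(m/\epsilon)=o(m)$, then the least effort is asymptotic to $2S^2m^2/(\sqrt{\log(k/\epsilon)}-\sqrt{\log(1/\epsilon)})^2$, where $S$ is given by a shortest path through the buckets.
\end{abstract}

\section{Introduction}
\label{sec:intro}
When a p-value is approximated by simulation, two analysts who apply the same test to the same data may reach different conclusions. This is widely seen as undesirable \citep{Gleser1996}. \cite{Gandy2009} bounds the probability of a wrong decision at a single threshold uniformly in the p-value, and shows that the average number of samples is then infinite.

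\cite{GHD2020} remove this obstacle with \textit{p-value buckets}, which are intervals covering $[0,1]$. Their algorithms return a bucket that contains the p-value with high probability, and they prove that a finite runtime is possible exactly when the buckets overlap. Overlap lets some disagreement back in, since a p-value lying in two buckets may be reported in either. For one test this is a small concession. However, \cite{GHD2020} also apply their method to $10^4$ hypotheses. With $m$ hypotheses, a fixed fraction of the p-values will typically lie in two buckets, so the number of correct joint reports is exponential in $m$. It is natural to ask how much of this overlap is needed, and what it costs to do with less.

For a single test, the effort needed with overlapping hypotheses is understood to first order as the risk tends to zero \citep{DK2019,GK2021}. For many Monte Carlo streams, leaving a few of them undecided can make the expected runtime finite \citep{GRD2013,Hahn2020}. These works do not constrain the number of possible answers.

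In computer science, algorithms with few possible answers are called multi-pseudodeterministic \citep{Goldreich2019} or list replicable \citep{CMY2023,DPVV2023}. For estimating $m$ Bernoulli parameters to a fixed accuracy with a bounded sample size and a small risk $\epsilon$, \cite{DPVV2023} show that $m+1$ answers are needed, and attain this number with $O(m^3\log(m/\epsilon))$ samples. The closest result to ours is that of \cite{CBPV2026}, who show that the optimal sample size for $m+1$ answers is $m^2$ up to polylogarithmic factors. \cite{VDPRV2023} study the trade-off for methods that round an estimate accurate in the maximum norm. \cite{HIKLY2024} obtain a nearly quadratic cost when two runs share their random seed.

In this article, we determine the least average effort with $k$ possible reports up to a constant factor, simultaneously in $m$, $k$ and $\epsilon\le1/4$. For $k$ at least a constant multiple of $m^2$, this also determines the least worst-case effort. In an asymptotic regime with superpolynomial $k$, we find the exact leading constant of the average effort as a function of the buckets. For polynomial $k$, the entire dependence on $k$ lies inside the logarithmic factors mentioned above. We are not aware of earlier bounds that match up to constants in $k$ and $\epsilon$, or of an earlier asymptotic constant. Our results concern the number of samples only, and the algorithms that attain them are not computationally efficient.

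Section~\ref{sec:results} gives the setting and the three theorems. Section~\ref{sec:alg} constructs two algorithms, one of optimal order (Section~\ref{sec:convex}) and one with the optimal constant (Section~\ref{sec:moving}). Section~\ref{sec:lower} introduces the tools for the lower bounds, and Section~\ref{sec:disc} discusses limitations and open questions. Proofs are collected in Appendix~\ref{sec:proofs}.

\section{Joint reports for several tests}
\label{sec:results}
\subsection{Setting}
\label{sec:setting}
Throughout, $\cJ$ is a finite set of intervals of positive length with union $[0,1]$. We assume that $\cJ$ is \textit{overlapping}, meaning that every point of $(0,1)$ is interior to some bucket, and that the largest length $w$ of a bucket satisfies $w<1$. By compactness, there is $\ell>0$ such that every sub-interval of $[0,1]$ of length at most $\ell$ lies in a bucket.

There are $m$ tests with unknown p-values $p=(p_1,\dots,p_m)\in[0,1]^m$. Test $i$ provides a stream of independent Bernoulli$(p_i)$ samples, and the streams are independent. An algorithm chooses sequentially which stream to sample next, and may be randomized. If it stops, it returns a \textit{report} $Y=(Y_1,\dots,Y_m)\in\cJ^m$, which we identify with the box $Y_1\times\dots\times Y_m$. We write $\tau_i$ for the number of samples taken from stream $i$, and $\tau=\sum_i\tau_i$.

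Let $k$ be a positive integer and $\epsilon\in(0,1/4]$. We require that for every $p\in[0,1]^m$ there is a list $\cL(p)$ of at most $k$ reports, each containing $p$, such that
\begin{equation}
\label{eq:risk}
\PP_p\big(\tau<\infty,\ Y\notin\cL(p)\big)\le\epsilon .
\end{equation}
The list may not depend on the random seed of the algorithm. The sets $\{p:y\in\cL(p)\}$, $y\in\cJ^m$, can be viewed as joint buckets, of which at most $k$ overlap at any point. For $k=1$, condition~\eqref{eq:risk} asks for a reproducible report. For $k\ge|\cJ|^m$, it is the bound on the resampling risk of \cite{GHD2020}, applied jointly to all tests.

Following their Section~4.3, we integrate the effort over a distribution of p-values. We use independent uniform p-values and define
$$\Eff(m,k,\epsilon)=\inf\int_{[0,1]^m}\E_p(\tau)\,dp,$$
where the infimum is over all algorithms satisfying \eqref{eq:risk}. Only the effort is averaged: the risk is bounded for every $p$. Logarithms are natural.

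\subsection{The order of the least effort}
Let
$$\Phi(m,k,\epsilon)=m\log(m/\epsilon)+\frac{m^2\log(k/\epsilon)}{\log^2k}.$$

\begin{theorem}
\label{th:order}
Let $\epsilon\in(0,1/4]$.
\begin{enumerate}
\item For all $m\ge1$ and $k\ge3$,
$$c\,w^{-2}\,\Phi(m,k,\epsilon)\le\Eff(m,k,\epsilon)\le C\,\ell^{-2}\,\Phi(m,k,\epsilon).$$
Here $C$ is an absolute constant. The constant $c>0$ depends only on $w$, and is absolute if $w\le1/2$.
\item If $k\le2\le m$, then $\Eff(m,k,\epsilon)=\infty$.
\end{enumerate}
\end{theorem}

The first term of $\Phi$ is the cost of treating the tests separately, each with risk $\epsilon/m$. The second term is the cost of limiting the overlap. For fixed $\epsilon$, an effort of order $m\log m$ is possible if and only if $\log k$ is at least of order $m/\log m$. Thus no method as cheap as the separate treatment can avoid a nearly exponential number of reports. For fine buckets with $\ell$ comparable to $w$, the dependence on the bucket length is also sharp.

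The lower bound in Theorem~\ref{th:order} also applies to the worst-case effort. For large $k$ it is attained in that stronger sense.

\begin{theorem}
\label{th:bounded}
There are constants $k_0$ and $C_0$, depending only on $\cJ$, such that for all $m\ge1$, $\epsilon\in(0,1/4]$ and $k\ge k_0m^2$, some algorithm satisfying \eqref{eq:risk} always has $\tau\le C_0\,\Phi(m,k,\epsilon)$.
\end{theorem}

\subsection{The asymptotic constant}
Let $\sigma(x)=\sqrt{x(1-x)}$. We call $0=t_0<t_1<\dots<t_r<t_{r+1}=1$ a \textit{path} if each $[t_j,t_{j+1}]$ lies in the interior, relative to $[0,1]$, of a bucket. The points $t_1,\dots,t_r$ are its \textit{cuts}. Define
$$S=\inf\Big\{\sum_{j=1}^r\sigma(t_j):\ t_1,\dots,t_r\text{ are the cuts of a path}\Big\}.$$
Paths exist because $\cJ$ is overlapping, and $S>0$ because $w<1$.

\begin{theorem}
\label{th:sharp}
Fix $\cJ$. Let $m\to\infty$, and let $k$ and $\epsilon$ vary with $m$ such that
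$$\epsilon\to0,\qquad \log m=o(\log k),\qquad \log(1/\epsilon)=O(\log k),\qquad \log k\,\log(m/\epsilon)=o(m).$$
Then
$$\Eff(m,k,\epsilon)=(1+o(1))\,\frac{2S^2m^2}{\big(\sqrt{\log(k/\epsilon)}-\sqrt{\log(1/\epsilon)}\big)^2}.$$
\end{theorem}

The last of the four conditions says that the first term of $\Phi$ is negligible.

\begin{example}
The extended buckets $\cJ^\ast$ of \cite{GHD2020} consist of the four intervals delimited by the thresholds $0.001$, $0.01$ and $0.05$, together with $(0.0005,0.002]$, $(0.008,0.012]$ and $(0.045,0.055]$. Each threshold is interior only to its added bucket, so a path needs a cut in that bucket on either side of the threshold. Hence
$$S=\sigma(0.0005)+\sigma(0.001)+\sigma(0.008)+\sigma(0.01)+\sigma(0.045)+\sigma(0.05)\approx0.668.$$
For $\epsilon=1/m$ and $\log m\ll\log k\ll m/\log m$, the least effort is asymptotic to $2S^2m^2/\log k$, where $2S^2\approx0.89$. For $\epsilon=1/k$ and $\log m\ll\log k\ll\sqrt m$, the constant is $2S^2(1+\sqrt2)^2\approx5.2$.
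\end{example}

\section{Construction of the algorithms}
\label{sec:alg}
\subsection{The convex partition approach}
\label{sec:convex}
The first algorithm fixes $k$ partitions of $\R^m$ and assigns a report to each cell. It samples until it can certify the cell of $p$ in one of the partitions. Write $B(x,r)$ for the open Euclidean ball, and let $K=2^{19}$.

\begin{lemma}
\label{le:partition}
There is a random finite partition of $\R^m$ into convex cells with the following properties. The intersection of each cell with $[0,1]^m$ is contained in a report. For all $x\in\R^m$ and $0<r\le\ell/K$,
$$\PP\big(B(x,r)\text{ lies in one cell}\big)\ge\exp(-Kr\sqrt m/\ell).$$
\end{lemma}

Partitions that cut Euclidean balls at a rate of order $\sqrt m$, in place of the rate $m$ of a grid, go back to \cite{KORW2008}; see also \cite{Naor2021}. \cite{HIKLY2024} use such tilings for replicable estimation. Our construction combines exponentially perturbed maxima \citep{MPX2013} with the idea of repairing a few inaccurate coordinates \citep{SU2016}. It yields convex cells, and convexity allows us to certify a cell with a ball whose radius does not depend on $m$.

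\begin{lemma}
\label{le:certify}
Fix a finite partition of $\R^m$ into convex cells. Let $Z$ be the vector of means of $n$ samples from each stream, plus independent $N(0,1/n)$ noise in each coordinate. For all $p\in[0,1]^m$ and $r>0$,
$$\PP_p\big(B(Z,r)\text{ lies in a cell that does not contain }p\big)\le3\exp(-3nr^2/8).$$
\end{lemma}

The ball need not be a confidence set, since $Z$ is typically at distance of order $\sqrt{m/n}$ from $p$.

Suppose that $k\ge3$ and $\log k\le4\sqrt m$. (Larger $k$ is handled in the appendix by splitting the tests into blocks.) Draw $k$ independent partitions from Lemma~\ref{le:partition}. They are drawn once and then form part of the definition of the algorithm. For $j=0,1,\dots$ let
\begin{equation}
\label{eq:stages}
r_j=2^{-j}\,\frac{\ell\log k}{4K\sqrt m},\qquad n_j=\Big\lceil\frac{8}{3r_j^2}\log\frac{6\cdot2^jk}{\epsilon}\Big\rceil .
\end{equation}
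At stage $j$, compute $Z_j$ as in Lemma~\ref{le:certify} from $n_j$ fresh samples of each stream. If $B(Z_j,r_j)$ lies in a cell of one of the partitions, stop and return the report of that cell.

\subsection{The moving threshold approach}
\label{sec:moving}
The second algorithm fixes a nearly shortest path and treats its cuts in turn. For a cut $t$, it must find a bit for each test such that bit $1$ implies $p_i>t-\Delta$ and bit $0$ implies $p_i<t+\Delta$, for a small $\Delta>0$. Each test has its own threshold $\theta_i$ near $t$. In a series of stages, a slightly biased random bit moves $\theta_i$, more often away from $p_i$ than towards it. A firm decision is taken only at the end, when few tests are still close to their thresholds.

Drawing these bits independently would produce far too many outcomes. We therefore draw them with a variant of the Poisson functional representation \citep{LEG2018}. Correlated sampling of this kind is a known route from stability to replicability \citep{GKM2021,Bun2023}. Let $\Pi_b$, $b\in\{0,1\}^m$, be independent unit rate Poisson processes, and let $\Pi_b(x)$ count the points in $(0,x]$. For a distribution $Q$ on $\{0,1\}^m$, define
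\begin{equation}
\label{eq:select}
Q'(b)=\frac{\Pi_b(mQ(b))}{\max\{m,\ \sum_{b'}\Pi_{b'}(mQ(b'))\}} .
\end{equation}
The \textit{selection rule} returns $b$ with probability $Q'(b)$ and aborts with the remaining probability. Write $\|X\|_\alpha=(\E|X|^\alpha)^{1/\alpha}$.

\begin{lemma}
\label{le:select}
\begin{enumerate}
\item For fixed $Q$, we have $\E Q'(b)\le Q(b)$ and $\E\sum_bQ'(b)\ge1-m^{-1/2}$. Moreover, $Q(b)=0$ implies $Q'(b)=0$.
\item Let $\alpha>1$, and let $Q$ be random and independent of $\Pi=(\Pi_b)$. With probability at least $1-e^{-m^2}$,
$$\sum_b\big(\E[Q'(b)\mid\Pi]\big)^{1/\alpha}\le5m^2\sum_b\|Q(b)\|_\alpha .$$
\end{enumerate}
\end{lemma}

The algorithm has parameters $\delta\in(0,1/4]$, $\Delta>0$, a depth $H$, and sample sizes $n_{\rm pilot}$ and $n(t)$, all chosen in the proof of Theorem~\ref{th:sharp}. Put
$$\kappa=2^{-H-3}\Delta,\qquad m_j=2\kappa(1+5\delta)(1-2\delta)^jm.$$
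For $x\in[-1,1]$, let $\varphi_j(x)=1/2+\delta x$ if $j<H$, and $\varphi_H(x)=\sin^2(\pi(1+x)/4)$. Extend these functions continuously by constants to $\R$. For each cut $t$, start with $\theta_i=t$ for all $i$ and run the following stage for $j=0,\dots,H$.
\begin{enumerate}
\item Let $\tilde p_i$ be the mean of $n_{\rm pilot}$ fresh samples from stream $i$. Abort if more than $m_j$ tests satisfy $|\tilde p_i-\theta_i|\le(1+3\delta)\kappa$.
\item If $|\tilde p_i-\theta_i|\le(1+\delta)\kappa$, let $\hat p_i$ be the mean of $n(t)$ fresh samples. Otherwise let $\hat p_i=\tilde p_i$. Put $q_i=\varphi_j((\hat p_i-\theta_i)/\kappa)$.
\item Apply the selection rule to $Q=\bigotimes_i\text{Bernoulli}(q_i)$ to obtain $b\in\{0,1\}^m$.
\item If $j<H$, add $(1-2b_i)2^{-j-2}\Delta$ to $\theta_i$. If $j=H$, record $b_i$ as the final bit of test $i$ for the cut $t$.
\end{enumerate}
Each stage of each cut has its own Poisson processes, which are again drawn once and then fixed. For test $i$, let $t_j$ be the largest cut with final bit $1$, or $t_0=0$ if there is none. We report a fixed bucket containing $[t_j-\Delta,t_{j+1}+\Delta]\cap[0,1]$. After an abort, we instead run the algorithm of Theorem~\ref{th:bounded} with parameters $\lfloor k/2\rfloor$ and $\epsilon/2$.

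\section{Lower bounds on the effort}
\label{sec:lower}
Consider an algorithm satisfying \eqref{eq:risk}, fix an integer $n\ge0$, and let $f_y(p)=\PP_p(\tau\le n,\,Y=y)$. This is a polynomial in $p$. For $x>0$, at most $\epsilon/x$ reports outside $\cL(p)$ have $f_y(p)\ge x$. Integrating over $p$ gives
\begin{equation}
\label{eq:volume}
\sum_{y\in\cJ^m}\vol\{p:f_y(p)\ge x\}\le k+\epsilon/x .
\end{equation}
On the other hand, $f_y$ cannot decay quickly unless $n$ is large. This is a standard change of measure.

\begin{lemma}
\label{le:change}
Let $\alpha>1$, $\chi\ge0$ and $p,q\in[0,1]^m$, and put $D=\{i:p_i\ne q_i\}$. Suppose that $0<q_i<1$ and
$$p_i^\alpha q_i^{1-\alpha}+(1-p_i)^\alpha(1-q_i)^{1-\alpha}\le e^\chi\quad\text{for all }i\in D.$$
Let $E$ be an event determined by the random seed, the streams outside $D$, and the first $n$ samples that the algorithm takes from streams in $D$. Then
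$$\PP_p(E)^\alpha\le e^{n\chi}\,\PP_q(E)^{\alpha-1}.$$
For $\alpha=2$ one may take $\chi=\max_{i\in D}(p_i-q_i)^2/\sigma(q_i)^2$.
\end{lemma}

We take the set on which a report $y$ is likely and stretch it slightly in every coordinate. This multiplies its volume by a factor exponential in $m$. By \eqref{eq:volume}, $f_y$ must be very small somewhere on one of the stretched sets, and Lemma~\ref{le:change} then bounds $n$ from below. Counting the volume of enlarged cells is the idea behind the bound of \cite{VDPRV2023} for deterministic rounding. Here it is applied to arbitrary sequential algorithms. For Theorem~\ref{th:sharp}, the stretching is derived from the dual of the shortest path problem that defines $S$.

\section{Discussion}
\label{sec:disc}
Three reports suffice for a finite average effort, whatever the number of tests. Further overlap then buys a slow saving: at fixed risk, the effort falls like $m^2/\log k$ until it reaches the cost of treating the tests separately. At fixed $k$ and $\epsilon$, no choice of confidence sequence or sampling rule avoids a quadratic cost.

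Our algorithms show that the lower bounds cannot be improved, but they are not proposals for software. They search over exponentially many objects, and the constant $C$ in Theorem~\ref{th:order} is large. The lower bounds assume independent streams. They need not hold if the same resamples are used for all tests and the dependence can be exploited.

Several questions remain. What is the exact order of the worst-case effort for $m+1\le k<k_0m^2$, a range that Theorem~\ref{th:bounded} does not cover? What is the asymptotic constant when $k$ is fixed or polynomial in $m$? Can the constant of Theorem~\ref{th:sharp} be attained in polynomial time?

\appendix
\section*{Appendix}
\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{le:partition}]
\textit{Step 1: a perturbed maximum.}
Let $W$ be a set with $2\le|W|\le e^h$, where $h\ge1$, and let $M>0$. Let $G_F$, $F\in W$, be independent exponential variables of rate $\lambda=4h/M$, conditioned to lie in $[0,M]$. We claim that for any real numbers $u_F$ and $0\le t\le M/2$,
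\begin{equation}
\label{eq:gap}
\PP(\text{the largest }u_F+G_F\text{ exceeds all others by more than }t)\ge e^{-8ht/M}.
\end{equation}
Let $T(x)=\PP(G_F>x)$ and $\eta=1/(e^{4h}-1)$. The function $\log(T+\eta)$ has slope $-\lambda$ on $[0,M]$ and is constant on either side. Hence
$$T(x+t)\ge e^{-\lambda t}T(x)-(1-e^{-\lambda t})\eta\quad\text{for all }x\in\R .$$
Insert $x=\max_{F'\ne F}(u_{F'}+G_{F'})-u_F$, take expectations and sum over $F$. As ties have probability zero, the left side of \eqref{eq:gap} is at least $e^{-\lambda t}-(1-e^{-\lambda t})|W|\eta$. Since $|W|\eta\le e^{-2h}\le e^{-\lambda t}$, this is at least $e^{-2\lambda t}$, as claimed.

\textit{Step 2: one threshold per coordinate.}
Let $\theta\in\R^m$ and $\delta>0$. For $x\in\R^m$ and $\xi\in\{-1,1\}^m$, let $v_i=\xi_i(\theta_i-x_i)$. We assign to every $x$ a vector $\xi$ with $v_i\le\delta$ for all $i$.

Let $H\ge0$ be the least integer with $16^H\ge m$, and let $s_j=16^{H-j}$. For $0\le j\le H$ put
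$$\gamma_j=\tfrac{\delta}{4}(2^{-j}+2^{j-H}),\qquad M_j=\gamma_js_{j+1},\qquad h_j=(1+3j)s_j.$$
Let $\delta_j=\sum_{j'<j}\gamma_{j'}$, so that $\delta_{H+1}\le\delta$. Let $W_j$ be the family of subsets of $\{1,\dots,m\}$ of size at most $s_j$. Then $|W_j|\le(es_0/s_j)^{s_j}\le e^{h_j}$.

Start with $\xi=(1,\dots,1)$. At step $j=0,\dots,H$, choose the set $F\in W_j$ that maximizes
$$\sum_{i\in F}(v_i-\delta_j)+G_{j,F},$$
breaking ties in a fixed order, and reverse the signs $\xi_i$ for $i\in F$. The $G_{j,F}$ are as in Step~1 with parameters $h_j$ and $M_j$. They are independent across steps and are the same for all $x$.

We show by induction that at most $s_j$ indices have $v_i>\delta_j$ before step $j$. This is trivial for $j=0$. If it holds for $j$, then $F^\ast=\{i:v_i>\delta_j\}$ belongs to $W_j$. Comparing the scores of $F$ and $F^\ast$ gives
$$\sum_{i\in F\triangle F^\ast}|v_i-\delta_j|\le M_j .$$
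Suppose that the value at $i$ exceeds $\delta_{j+1}$ after the step. Then, before the step, either $i\notin F$ and $v_i>\delta_{j+1}$, or $i\in F$ and $v_i<-\delta_{j+1}$. In both cases $i\in F\triangle F^\ast$ and $|v_i-\delta_j|>\gamma_j$. There are therefore at most $M_j/\gamma_j=s_{j+1}$ such indices. As $s_{H+1}<1$, the final vector has $v_i\le\delta$ for all $i$.

Given the earlier choices, the scores are affine in $x$. So the set of $x$ with a given sequence of choices is an intersection of open or closed half-spaces, and is convex. The difference of two scores at step $j$ has a gradient of norm at most $2\sqrt{s_j}$. Thus all points of $B(x,r)$ make the same choices if, at $x$, every step $j$ is won by more than $2r\sqrt{s_j}$. Since $\gamma_j\sqrt{s_j}\ge\delta/4$, this margin is at most $M_j/2$ when $r\le\delta/256$. Using $\sqrt{s_j}\le4^{1-j}\sqrt m$ and $\gamma_j\ge2^{-j}\delta/4$,
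$$\sum_{j=0}^H\frac{8h_j\cdot2r\sqrt{s_j}}{M_j}\le2^{12}\frac{r\sqrt m}{\delta}\sum_{j\ge0}(1+3j)2^{-j}=2^{15}\frac{r\sqrt m}{\delta}.$$
Apply \eqref{eq:gap} at each step, conditionally on the earlier ones. For $r\le\delta/256$, the ball lies in one cell with probability at least $\exp(-2^{15}r\sqrt m/\delta)$.

\textit{Step 3: shrinking boxes.}
Start with the box $[0,1]^m$. While the current box has side length $d>\ell$, apply Step~2 with fresh perturbations, with $\theta$ the centre of the box and $\delta=d/4$. Replace side $i$ by its upper three quarters if $\xi_i=1$, and by its lower three quarters otherwise. A point $x\in[0,1]^m$ always remains in its current box, and its final box lies in a report. The cells are the sets of points with the same choices in all rounds, and they are convex. In every round $\delta>\ell/4$, and the values $1/\delta$ sum to at most $16/\ell$. Multiplying the conditional probabilities from Step~2 proves the lemma.
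\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:certify}]
We may generate $Z$ by adding an independent $N(0,1)$ variable to each of the $mn$ samples and then averaging. By Hoeffding's lemma \citep{Hoeffding1963}, each perturbed sample is sub-Gaussian with variance proxy $5/4$. So for every unit vector $u$,
\begin{equation}
\label{eq:subg}
\PP_p(\langle u,Z-p\rangle\ge r)\le\exp(-2nr^2/5).
\end{equation}
Up to a constant, the log-density of a perturbed sample is $-x^2/2+\log(1-p_i+p_ie^{x-1/2})$, whose second derivative is at most $-3/4$. Hence the joint density $g$ on $\R^{mn}$ satisfies
$$g\big((x+x')/2\big)\ge\sqrt{g(x)g(x')}\,\exp(3|x-x'|^2/32).$$
The Pr\'ekopa--Leindler inequality states that $\int g_0\ge(\int g_1\int g_2)^{1/2}$ for nonnegative measurable functions with $g_0((x+x')/2)\ge\sqrt{g_1(x)g_2(x')}$ for all $x,x'$. As in \cite{Maurey1991}, it follows that the probabilities of two sets at distance $d$ have geometric mean at most $\exp(-3d^2/32)$. Averaging is $n^{-1/2}$-Lipschitz. Therefore, for closed sets $A,A'\subseteq\R^m$ at distance at least $2r$,
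\begin{equation}
\label{eq:sep}
\min\{\PP_p(Z\in A),\PP_p(Z\in A')\}\le\eta:=\exp(-3nr^2/8).
\end{equation}

For a cell $V$, let $A_V=\{z:B(z,r)\subseteq V\}$. These sets are closed and at mutual distance at least $2r$. If $p\notin V$, convexity gives a unit vector $u$ with $\langle u,x-p\rangle\ge0$ for all $x\in V$. Then $\langle u,z-p\rangle\ge r$ on $A_V$, so $\PP_p(Z\in A_V)\le\eta$ by \eqref{eq:subg}. Suppose the sets $A_V$ with $p\notin V$ had total probability above $3\eta$. Adding them one at a time, we would obtain a union with probability in $(\eta,2\eta]$. The union of the others would also have probability above $\eta$, contradicting \eqref{eq:sep}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:select}]
We have $Q'(b)\le\Pi_b(mQ(b))/m$. Also $\sum_bQ'(b)=\min(1,N/m)$, where $N$ is Poisson with mean $m$, and $\E|N-m|\le\sqrt m$. This gives the first part.

For the second part, let $A=\sum_b\|Q(b)\|_\alpha\ge1$ and
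$$g_b=\frac1m\sum_{x\in\Pi_b}\PP(mQ(b)\ge x),$$
where the probability refers to $Q$ only. Then $(\E[Q'(b)\mid\Pi])^{1/\alpha}\le X_b:=\min(1,g_b)^{1/\alpha}$, and the $X_b$ are independent with values in $[0,1]$. By subadditivity of $x\mapsto x^{1/\alpha}$, and by Markov's inequality for $x\ge2^{-m}$,
$$\E X_b\le m^{1-1/\alpha}\int_0^1\PP(Q(b)\ge x)^{1/\alpha}dx\le m\big(2^{-m}+m\|Q(b)\|_\alpha\big).$$
Thus $\mu=\sum_b\E X_b\le2m^2A$. Since $\E\exp(\sum_bX_b)\le e^{2\mu}$, the sum exceeds $2\mu+m^2$ with probability at most $e^{-m^2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:change}]
Let $\Lambda$ be the likelihood ratio of $\PP_p$ to $\PP_q$ for the first $n$ samples taken from streams in $D$, or for all such samples if there are fewer. Conditionally on the past, the $\alpha$th power of each factor of $\Lambda$ has $\PP_q$-expectation at most $e^\chi$. Hence $\E_q\Lambda^\alpha\le e^{n\chi}$. Apply H\"older's inequality to $\PP_p(E)=\E_q(\Lambda\I_E)$. For $\alpha=2$, the expression in the hypothesis equals $1+(p_i-q_i)^2/\sigma(q_i)^2$.
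\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:order}]
\textit{Upper bound.}
Here $C$ denotes absolute constants. First let $\log k\le4\sqrt m$, and use the algorithm of Section~\ref{sec:convex}. Let $\cL(p)$ consist of the reports of the $k$ cells containing $p$. For every realization of the partitions, Lemma~\ref{le:certify} and \eqref{eq:stages} bound the risk by $\sum_j3k\exp(-3n_jr_j^2/8)\le\epsilon$.

Now fix $p$ and average over the partitions. We may generate all $Z_j$ in advance, independently of the partitions. Let $u=(\log k)/4$. Since $r_j\le\ell/K$, Lemma~\ref{le:partition} shows that stage $j+1$ is reached with probability at most
$$\big(1-e^{-2^{-j}u}\big)^k\le8^{-j}u^3(1-k^{-1/4})^{k-3}\le C\,8^{-j}.$$
As $n_j\le C(j+1)4^jn_0$, the expected effort is at most
\begin{equation}
\label{eq:oneblock}
Cmn_0\le C\ell^{-2}m^2\log(k/\epsilon)/\log^2k .
\end{equation}

Next let $\log k>4\sqrt m$. Put $d=\lceil(4m/\log k)^2\rceil\le m$ and $k'=\lceil e^{\sqrt d}\rceil$, so that $3\le k'\le e^{2\sqrt d}$. Split the tests into $\lceil m/d\rceil\le2m/d$ blocks of size $d$, filling the last block with dummy streams of zeros. Run the above algorithm on each block with parameters $k'$ and $\epsilon/m$. The total risk is at most $\epsilon$, and the product of the lists has size at most $\exp(4m/\sqrt d)\le k$. By \eqref{eq:oneblock}, the total effort is at most
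$$C\ell^{-2}m\big(\sqrt d+\log(m/\epsilon)\big)\le C\ell^{-2}\Phi(m,k,\epsilon).$$
In both cases the bound holds for every $p$ on average over the partitions. By Fubini's theorem, some realization satisfies it after integration over $p$.

\medskip
For the remaining parts, let $a=\min\{1/10,(1-w)/5\}$. Consider an algorithm satisfying \eqref{eq:risk} with integrated effort $\bar\tau<\infty$. We write $c(a)$ for positive constants depending only on $a$. Note that $\sigma^2\ge a/2$ on $[a,1-a]$.

\textit{Lower bound, first term.}
Let $p_i\in[a,2a]$ and $\E_p\tau<\infty$. Obtain $q$ from $p$ by adding $(1+a)w$ to coordinate $i$. Then $q_i\in[a,1-a]$, and no bucket contains both $p_i$ and $q_i$. The event $\{\tau<\infty,\ p\in Y,\ \tau_i\le8\E_p\tau_i\}$ has $\PP_p$-probability at least $5/8$. It implies the event $F_i(q)$ that the algorithm stops and its report misses $q$ in coordinate $i$ only. Lemma~\ref{le:change} with $\alpha=2$ and $\chi=8w^2/a$ gives
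\begin{equation}
\label{eq:flip}
\PP_q(F_i(q))\ge\tfrac38\exp(-64w^2\,\E_p\tau_i/a).
\end{equation}
The left side is at most $1/4$, so $\E_p\tau_i\ge a\log(3/2)/(64w^2)$. Moreover, $\sum_i\PP_q(F_i(q))\le\epsilon$ for every $q$, since the events are disjoint. Integrating this over $q$, and using \eqref{eq:flip} and Jensen's inequality, yields $\epsilon\ge\frac38ma\exp(-64w^2\bar\tau/(a^2m))$. Together,
$$\bar\tau\ge\frac{a^2m}{64w^2}\max\Big\{\log\frac32,\ \log\frac{3ma}{8\epsilon}\Big\}\ge c(a)\,w^{-2}m\log(m/\epsilon).$$

\textit{Lower bound, second term.}
Let $k\ge3$ and $s=4\log(70k^3)/m\le28(\log k)/m$. If $s>a$, then $m/\log k<28/a$. The second term of $\Phi$ is then at most a multiple, depending on $a$, of the first, and we are done. So assume $s\le a$.

Let $n=\lfloor8\bar\tau\rfloor$. By Markov's inequality, $\PP_p(\tau>n)\le1/2$ on a set of volume at least $3/4$. For such $p$, some $y\in\cL(p)$ has $f_y(p)\ge1/(4k)$. On a set of volume at least $1/2$, at least $m/2$ coordinates of $p$ lie in $(a,1-a)$. Let $A_y$ consist of those $p\in y$ in the latter set for which $f_y(p)\ge1/(4k)$. Then $\sum_y\vol(A_y)\ge1/4$.

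Let $G(x)=\min\{\max(x,a),1-a\}$. On a bucket $J$, define $v_J=G-G(\inf J)$ if $\sup J<1-2a$. Otherwise $\inf J\ge3a$, and we define $v_J=G-G(\sup J)$. The map
\begin{equation}
\label{eq:stretch}
\Psi_y(p)=\big(p_i+s\,v_{y_i}(p_i)\big)_{i=1}^m,\qquad p\in y,
\end{equation}
is injective and piecewise affine. It either leaves a coordinate fixed, or moves it by at most $sw$ to a point of $[a,1-a]$. Its Jacobian is at least $(1+s)^{m/2}\ge e^{sm/4}=70k^3$ almost everywhere on $A_y$. Hence $\sum_y\vol\Psi_y(A_y)>k+16k^3$. By \eqref{eq:volume}, there are $y$ and $p\in A_y$ with $f_y(\Psi_y(p))<\epsilon/(16k^3)$. Lemma~\ref{le:change} with $\alpha=2$ now gives $2ns^2w^2/a\ge\log(k/\epsilon)$. Therefore
$$\bar\tau\ge n/8\ge c(a)\,w^{-2}m^2\log(k/\epsilon)/\log^2k .$$

\textit{The case $k\le2\le m$.}
We use Lebesgue's covering theorem \citep[Chapter~IV]{HW1941}: if finitely many relatively open sets cover a square and none meets two opposite sides, then three of them have a common point. \cite{DPVV2023} use a related topological argument for bounded sample sizes.

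Fix $n\ge1$ and $p_3,\dots,p_m$, and let $(p_1,p_2)$ range over $[a,1-a]^2$. If $f_y(p)>\epsilon$, then $y\in\cL(p)$. So no three of the open sets $\{f_y>\epsilon\}$ have a common point. None meets opposite sides, because $w<1-2a$. Hence some $p$ in the square has $f_y(p)\le\epsilon$ for all $y$, and there $\PP_p(\tau\le n)\le3\epsilon\le3/4$. By Lemma~\ref{le:change}, $\PP_q(\tau>n)\ge e^{-1/(2a)}/16$ for all $q$ in the square with $\max_i|q_i-p_i|\le1/(2\sqrt n)$. These points have area at least $1/(4n)$. Integrating over $p_3,\dots,p_m$ gives $\int\PP_q(\tau>n)\,dq\ge c(a)/n$. Summing over $n$ contradicts $\bar\tau<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bounded}]
First let $\log k\le4\sqrt m$ and $k\ge k_1m^2$, and let $r=r_0$ from \eqref{eq:stages}. There is a grid of spacing $r/\sqrt m$ with at most $(14Km/\ell)^m$ points that comes within $r/2$ of every point of $[-1,2]^m$. For a grid point $x$, the probability that $B(x,r)$ lies in no cell of the $k$ partitions is at most
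$$(1-k^{-1/4})^k\le\exp(-k_1^{3/4}m^{3/2}).$$
Choose $k_1\ge3$ large in terms of $\ell$. A union bound then gives partitions for which every ball $B(z,r/2)$ with $z\in[-1,2]^m$ lies in some cell.

Run a single stage with radius $r/2$ and
$$n=\big\lceil11r^{-2}\log(6k/\epsilon)+3\log(4m/\epsilon)\big\rceil$$
samples per stream, returning an arbitrary report if $Z\notin[-1,2]^m$. By \eqref{eq:subg}, that event has probability at most $\epsilon/2$. By Lemma~\ref{le:certify}, a wrong cell is returned with probability at most $\epsilon/2$. The effort is $mn=O(\ell^{-2}\Phi)$.

Now let $\log k>4\sqrt m$. Choose an integer $d_0$ such that $e^{\sqrt d}\ge k_1d^2$ for all $d\ge d_0$. If $m\ge d_0$, use the blocks from the proof of Theorem~\ref{th:order} with $d=\max\{d_0,\lceil(4m/\log k)^2\rceil\}$, and run the single stage algorithm on each block. The same calculation gives the result. For $m<d_0$, take $k_0=\max\{k_1,|\cJ|^{d_0}\}$, so that all correct reports can be listed. It then suffices to estimate each $p_i$ to within $\ell/2$, which takes $O(\ell^{-2}\log(m/\epsilon))$ samples per stream by Hoeffding's inequality.
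\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Write $R=\log k$ and $L=\log(1/\epsilon)$. Passing to subsequences, we may assume that $L/R\to\beta\in[0,\infty)$. We must show that
$$\Eff(m,k,\epsilon)\,R/m^2\to2S^2/\rho_\ast,\qquad\text{where }\rho_\ast=(\sqrt{1+\beta}-\sqrt\beta)^2 .$$

\medskip\noindent\textbf{Lower bound.}
Suppose that, along a subsequence, there are algorithms satisfying \eqref{eq:risk} with integrated effort at most $c_1m^2/R$. Let $c_2>c_1$ and $n=\lfloor c_2m^2/R\rfloor$. It suffices to prove $c_2\ge2S^2/\rho_\ast$. Let $\PP$ be the joint law of a uniform $p$ and the run of the algorithm. By Markov's inequality, $\PP(\tau\le n)\ge1-c_1/c_2$.

\textit{Step 1: the stretching maps.}
Let $0=e_0<\dots<e_z=1$ be the endpoints of the buckets. Put $I_j=(e_{j-1},e_j)$ and $\sigma_j=\inf_{I_j}\sigma$, so that $\sigma_1=\sigma_z=0$. Join $j$ and $j'$ by an edge of length $\sigma_j+\sigma_{j'}$ if $I_j$ and $I_{j'}$ lie in a common bucket. This graph is connected because $\cJ$ is overlapping. Let $G_j$ be the distance from $1$ to $j$.

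We have $G_z\ge2S$. Indeed, the length of a shortest walk from $1$ to $z$ is twice the sum of $\sigma_j$ over its vertices. Keep only the vertices that exceed all their predecessors. Consecutive ones still share a bucket, since buckets are intervals. Choosing a point with $\sigma$ close to $\sigma_j$ in each remaining $I_j$ gives the cuts of a path.

For a bucket $J$, the intervals $[G_j-\sigma_j,G_j+\sigma_j]$ with $I_j\subseteq J$ intersect pairwise, and so have a common point $c_J$. Let $\omega=R\sqrt L/m$, so that $\omega\to0$ and $m\omega\to\infty$. Define a continuous function $v_J$ on $J$ as follows. It equals $G_j-c_J$ on $I_j$, except that it is interpolated linearly on $(e_j-\omega,e_j+\omega)$ whenever $0<j<z$ and $e_j$ is interior to $J$. Then $v_J$ vanishes outside $[e_1-\omega,e_{z-1}+\omega]$, and $|v_J|\le(1+o(1))\sigma$ uniformly.

Let $s$ be a positive constant multiple of $R/m$, so that $s/\omega\to0$, and define $\Psi_y$ by \eqref{eq:stretch}. For large $m$, it maps $y$ injectively into $[0,1]^m$. For almost every $p\in y$ its Jacobian is
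\begin{equation}
\label{eq:jac}
\prod_{j=1}^{z-1}\Big(1+\frac{s(G_{j+1}-G_j)}{2\omega}\Big)^{M_j(p,y)},
\end{equation}
where $M_j(p,y)$ counts the $i$ for which $|p_i-e_j|<\omega$ and $e_j$ is interior to $y_i$.

\textit{Step 2: the counts $M_j$.}
Fix $0<j<z$. The number of $i$ with $|p_i-e_j|<\omega$ is $(2+o(1))m\omega$ in probability. Call such an $i$ exceptional if the algorithm stops and $e_j$ is not interior to $Y_i$. Then $Y_i$ misses one of the points $e_j\pm\omega$. Apply Lemma~\ref{le:change} with $\alpha=2$, replacing $p_i$ by each of these points in turn. For a constant $C_1$ depending on $\cJ$ and any integer $n_1\ge0$,
$$\PP_p(i\text{ is exceptional},\ \tau_i\le n_1)\le2\big(\epsilon\,e^{C_1n_1\omega^2}\big)^{1/2}.$$
For $n_1=\lfloor L/(2C_1\omega^2)\rfloor$, this is at most $2\epsilon^{1/4}\to0$. On $\{\tau\le n\}$, at most $n/(n_1+1)=O(m\omega/\sqrt L)$ streams have $\tau_i>n_1$. So on this event the number of exceptional indices is $o(m\omega)$ in probability.

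Consequently there is a sequence $\eta_m\to0$ with the following property. Call $(p,y)$ \textit{regular} if $p\in y$ and $|M_j(p,y)/(2m\omega)-1|\le\eta_m$ for all $0<j<z$. Then $\PP(\tau\le n,\ (p,Y)\text{ not regular})\to0$. For regular pairs, \eqref{eq:jac} is uniformly
\begin{equation}
\label{eq:jac2}
\exp\big(sm(G_z+o(1))\big)\ge\exp\big(sm(2S-o(1))\big).
\end{equation}

\textit{Step 3: comparing volumes.}
Fix $g>1$, and fix $\zeta\in(0,g-1)$ with $1/\zeta$ an integer. By \eqref{eq:risk},
$$\PP\big(\tau\le n,\ f_Y(p)<k^{-1-\zeta}\big)\le k^{-\zeta}+\epsilon\to0 .$$
Hence there are $h\in\{\zeta,2\zeta,\dots,1+\zeta\}$ and a further subsequence along which the sets
$$A_y=\{p:(p,y)\text{ is regular},\ k^{-h}\le f_y(p)\le k^{\zeta-h}\}$$
have $\sum_y\int_{A_y}f_y(p)\,dp$ bounded away from zero. Thus $\sum_y\vol(A_y)\ge k^{h-\zeta-o(1)}$.

Take $s=(g-h+2\zeta)R/(2Sm)$. By \eqref{eq:jac2}, $\sum_y\vol\Psi_y(A_y)\ge k^{g+\zeta-o(1)}$, which eventually exceeds $k+k^g$. By \eqref{eq:volume}, there are $y$ and $p\in A_y$ such that $q=\Psi_y(p)$ has $f_y(q)<\epsilon k^{-g}$.

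The coordinates in which $p$ and $q$ differ lie in a fixed compact subset of $(0,1)$ and satisfy $|p_i-q_i|\le(1+o(1))s\sigma(p_i)$. By Taylor expansion, Lemma~\ref{le:change} applies for each fixed $\alpha>1$ with $\chi=(1+o(1))\alpha(\alpha-1)s^2/2$. Take logarithms in its conclusion, divide by $(\alpha-1)R$ and pass to the limit. With $\gamma=\sqrt{c_2/(8S^2)}$, we get
$$g+\beta\le\frac{\alpha}{\alpha-1}h+\alpha\gamma^2(g-h+2\zeta)^2 .$$
Minimizing over $\alpha$ gives $\sqrt{g+\beta}\le\sqrt h+\gamma(g-h+2\zeta)$.

Let $x=\sqrt{g+\beta}-\sqrt\beta$. Then $\sqrt{g+\beta}=x/2+g/(2x)$, while $\sqrt h\le x/2+h/(2x)$. Therefore
$$\gamma\ge\frac1{2x}\cdot\frac{g-h}{g-h+2\zeta}\ge\frac1{2x}\cdot\frac{g-1-\zeta}{g-1+\zeta}.$$
Letting $\zeta\to0$ and then $g\to1$ yields $\gamma^2\ge1/(4\rho_\ast)$, that is, $c_2\ge2S^2/\rho_\ast$.

\medskip\noindent\textbf{Upper bound.}
We analyse the algorithm of Section~\ref{sec:moving}.

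\textit{Step 1: parameters.}
We have $\sup_{\lambda>\beta}(\lambda-\beta)/(\lambda(1+\lambda))=\rho_\ast$. The supremum is attained at $\lambda=\beta+\sqrt{\beta(1+\beta)}$ if $\beta>0$, and is approached as $\lambda\to0$ if $\beta=0$. The same optimization converts R\'enyi bounds into tail bounds in \cite{BS2016}. Fix $\rho\in(0,\rho_\ast)$, and choose $\lambda>0$ and $\alpha=1+\lambda$ with
\begin{equation}
\label{eq:rho}
\alpha\lambda\rho-\lambda<-\beta .
\end{equation}
Below, $C_\alpha$ and the constants in $O(\delta)$ depend only on $\alpha$.

Fix a small $\delta$ and a path whose cuts satisfy $\sum_t\sigma(t)\le(1+\delta)S$. Choose $\Delta$ so small that every $[t_j-\Delta,t_{j+1}+\Delta]\cap[0,1]$ lies in a bucket, and that, for each cut $t$, we have $[t-\Delta,t+\Delta]\subseteq(0,1)$ and $\sigma^2\le(1+\delta)\sigma(t)^2$ on this interval. The depth $H$ is a constant chosen in Step~2. Thresholds stay within $\Delta/2$ of $t$. After a move, all later thresholds for that cut lie on the same side of the old one, at distance at least $2^{-H-1}\Delta=4\kappa$. Let
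$$N=\frac{2Sm}{\rho R},\qquad n(t)=\lceil N\delta\sigma(t)/\kappa\rceil .$$

Call an estimate of $p_i$ \textit{accurate} if its error is at most $\delta\kappa$. By Hoeffding's inequality, we can choose $n_{\rm pilot}=O(\log(m/\epsilon))$ so that a mean of at least $n_{\rm pilot}$ samples is inaccurate with probability at most $\epsilon m^{-2\alpha}$. By assumption $n_{\rm pilot}=o(N)$. So, uniformly in $p$, all estimates in a run are accurate with probability $1-o(\epsilon)$.

Suppose they are accurate and there is no abort. By Lemma~\ref{le:select}, a final bit $1$ requires $q_i>0$, and hence $p_i>\theta_i-2\kappa>t-\Delta$. Similarly, a final bit $0$ implies $p_i<t+\Delta$. The report then contains $p$.

Since $\sum_jm_j\le(1+5\delta)\kappa m/\delta$, the number of samples used outside the fallback algorithm is always at most
\begin{equation}
\label{eq:cost}
O(mn_{\rm pilot})+\sum_t\sum_jm_j\,n(t)\le\big(1+O(\delta)+o(1)\big)\frac{2S^2m^2}{\rho R}.
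\end{equation}

\textit{Step 2: one stage.}
Fix $p$, a cut $t$, a stage $j$ and all earlier bit vectors. These determine the $\theta_i$. Call $i$ \textit{close} if $|p_i-\theta_i|\le(1+2\delta)\kappa$. If more than $m_j$ indices are close and all $\tilde p_i$ are accurate, the stage aborts. Suppose that at most $m_j$ indices are close. Define the $q_i$ as if there were no abort. They are independent, so
$$\sum_b\|Q(b)\|_\alpha=\prod_i\big(\|q_i\|_\alpha+\|1-q_i\|_\alpha\big).$$
Let $q_i^0=\varphi_j((p_i-\theta_i)/\kappa)$. If $\tilde p_i$ is accurate, then either $q_i=q_i^0$, or $i$ is close and $\hat p_i$ is a mean of $n(t)$ fresh samples.

Let $j<H$. For a variable $X$ with values in $[1/2-\delta,1/2+\delta]$, a second order expansion of $x^\alpha$ around $\E X$ gives $\|X\|_\alpha\le\E X+(1+O(\delta))\lambda\Var X$. The $i$th factor is therefore at most $1+(2+O(\delta))\lambda\Var q_i$, where
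$$\Var q_i\le\E(q_i-q_i^0)^2\le m^{-2}+\I(i\text{ close})\,\frac{(1+\delta)\delta^2\sigma(t)^2}{\kappa^2n(t)} .$$

Let $j=H$. We use the inequality $\|X\|_r^2\le(\E X)^2+(r-1)\|X-\E X\|_r^2$, valid for $r\ge2$ \citep[Proposition~2.1]{Rio2009}. With $X=\sqrt{q_i}$ and $r=2\alpha$, it gives
$$\|q_i\|_\alpha\le\E q_i+C_\alpha\Big\|\sqrt{q_i}-\sqrt{q_i^0}\Big\|_{2\alpha}^2,$$
and likewise for $1-q_i$. The functions $\sqrt{\varphi_H}$ and $\sqrt{1-\varphi_H}$ are $1$-Lipschitz, and the error of a mean of $n(t)$ samples has $L^{2\alpha}$-norm at most $C_\alpha n(t)^{-1/2}$. The $i$th factor is therefore at most
$$1+C_\alpha\big(m^{-2}+\I(i\text{ close})/(\kappa^2n(t))\big).$$

Multiplying over $i$, we obtain $\sum_b\|Q(b)\|_\alpha\le\exp(u_{t,j})$, where the numbers $u_{t,j}\ge0$ depend neither on $p$ nor on the earlier bits, and
$$\sum_{j<H}u_{t,j}\le(2+O(\delta))\frac{\lambda m\sigma(t)}{N}+o(1),\qquad u_{t,H}\le\frac{C_\alpha(1-2\delta)^Hm}{N\delta\sigma(t)}+o(1).$$
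The main terms do not involve $\kappa$. We can thus fix $H$ so large that $u_{t,H}\le\delta\lambda m\sigma(t)/N+o(1)$ for every cut. Then
\begin{equation}
\label{eq:usum}
\sum_{t,j}u_{t,j}\le(1+O(\delta))\lambda\rho R+o(1).
\end{equation}

\textit{Step 3: the list.}
Let $\Gamma$ be the grid $\{0,1/(m^2+1),\dots,m^2/(m^2+1)\}^m$. There are $\exp(O(m\log m))$ combinations of $p\in\Gamma$, a stage and the earlier bits. So with probability $1-o(1)$, the Poisson processes satisfy part~2 of Lemma~\ref{le:select} for all of them. Call such processes \textit{good}, and fix good processes.

A \textit{transcript} $\mathbf b$ is the sequence of bit vectors of all stages. For $p\in\Gamma$, let $F(\mathbf b)$ be the probability that all $\tilde p_i$ are accurate, there is no abort, and the transcript is $\mathbf b$. Each stage uses fresh samples and depends on the past only through the earlier bits, so $F(\mathbf b)$ is a product of one factor per stage. Given the earlier bits, the factor is zero if more than $m_j$ indices are close. Otherwise it is at most $\E[Q'(b)\mid\Pi]$. Summing over the stages from last to first, and using \eqref{eq:usum} and $\log m=o(R)$,
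$$A:=\sum_{\mathbf b}F(\mathbf b)^{1/\alpha}\le\prod_{t,j}5m^2e^{u_{t,j}}\le\exp\big((1+O(\delta)+o(1))\lambda\rho R\big).$$
List the $k'=\lfloor k/2\rfloor$ transcripts with the largest values of $F$. Every other transcript has $F(\mathbf b)^{1/\alpha}\le A/k'$, so the unlisted values sum to at most $A(A/k')^{\lambda}$. By \eqref{eq:rho} and $\epsilon=k^{-\beta+o(1)}$, this is $o(\epsilon)$ if $\delta$ is small enough. Hence, uniformly in $p\in\Gamma$, the probability of completing an unlisted transcript is $o(\epsilon)$.

For general $p$, use the list of the grid point $p'$ with $p_i'=\lceil m^2p_i\rceil/(m^2+1)$. Each sample has likelihood ratio at most $1+m^{-2}$ for $p$ against $p'$. By \eqref{eq:cost}, at most $m^2$ samples are involved when $m$ is large. So the probability of an unlisted transcript grows by a factor of at most $e$. Let $\cL(p)$ consist of those reports of listed transcripts that contain $p$, together with the list of the fallback algorithm. Then $|\cL(p)|\le k$, and the risk is at most $o(\epsilon)+\epsilon/2\le\epsilon$ for large $m$.

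\textit{Step 4: aborts are rare.}
Now average over a uniform $p$ and over the Poisson processes. By part~1 of Lemma~\ref{le:select}, the selection rule aborts with probability $o(1)$. Moreover, until an abort, the run can be coupled with an ideal run that draws $b$ exactly from $Q$ and never aborts. In the ideal run, the tests evolve independently and with the same law.

Consider test $i$ at stage $j$ of the ideal run. If it is counted in the abort criterion and its estimates are accurate, then $|p_i-\theta_i|\le(1+4\delta)\kappa\le2\kappa$. In that case each of the $j$ earlier thresholds for this cut was at distance at least $2\kappa$ from $p_i$ and moved in the direction of $p_i$. Given accurate estimates, each such move has probability $1/2-\delta$. There are $2^j$ possible values of $\theta_i$. So test $i$ is counted with probability at most
$$2^j\cdot2(1+4\delta)\kappa\,(1/2-\delta)^j+o(1)=2\kappa(1+4\delta)(1-2\delta)^j+o(1).$$
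By Chebyshev's inequality, the count exceeds $m_j$ with probability $o(1)$.

The averaged abort probability is thus $o(1)$. By Markov's inequality, there are good Poisson processes for which the abort probability, integrated over $p$, is $o(1)$. Theorem~\ref{th:bounded} applies to the fallback because $k$ is superpolynomial in $m$, and bounds its effort by $O(m^2/R)$. The fallback therefore adds $o(m^2/R)$ to \eqref{eq:cost}. Letting $\delta\to0$ and then $\rho\to\rho_\ast$ completes the proof.
\end{proof}

\end{document}
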